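\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sz}{\mathbb{S}^p_0}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}

\title{Lower Bounds for Approximating Tyler's M-estimator\\ with Gradient-Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $p$, one iteration of Tyler's fixed-point method costs $p$ gradient-vector products. Danon and Garber proposed Frank-Wolfe methods that replace it with many cheap iterations. We show that on large isotropic samples and at high accuracy, no method built from such products saves more than a constant factor. For $n$ i.i.d.\ uniform points on the sphere, with $p^{11}\le n\le p^{O(1)}$ and $e^{-p}\le\epsilon\le n^{-35}$, every randomized algorithm that queries exact function values and gradient-vector products needs $\Omega(p\log(1/\epsilon)/\log p)$ queries to reach error $\epsilon$. The fixed-point method attains this bound, and the away-step Frank-Wolfe variants are within a factor $O(\log^2p)$ of it. For $n=p^{2+o(1)}$ uniform points, $n\gg p^2\log^2p$, that carry hidden and nearly equal weights, we find the sharp constant. Given a budget of $ap^2/2$ arbitrary adaptive averages over the data, for a fixed non-integer $a>0$, the best possible error is $p^{-2\lfloor a\rfloor+o(1)}$, and the fixed-point method attains it.
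\end{abstract}

\section{Introduction}

Let $x_1,\dots,x_n$ be unit vectors in $\reals^p$, and write $\avg\phi=\frac1n\sum_i\phi(x_i)$. Tyler's M-estimator (TME) \cite{tyler} is a matrix $Q^*\succ0$ with
\begin{align}\label{eq:tme}
Q^*=p\,\avg\frac{xx^\top}{x^\top Q^{*-1}x}.
\end{align}
For $n>p$ points in general position it exists, is unique up to scale, and minimizes the scale-invariant function
\begin{align}\label{eq:f}
f(Q)=p\,\avg\log(x^\top Q^{-1}x)+\log\det Q,
\end{align}
see \cite{wz}. We measure the error of $Q$ by $h(Q)=f(Q)-f(Q^*)$.

\begin{definition}[Fixed-point iterations]
The FPI method sets $Q_{t+1}=p\,\avg\big(xx^\top/x^\top Q_t^{-1}x\big)$.
\end{definition}

Franks and Moitra \cite{fm} proved that FPI converges linearly on elliptical samples, and Lau and Ramachandran \cite{lr} extended this to the optimal sample size. A direct implementation takes $O(np^2)$ time per iteration. Danon and Garber \cite{dg} observed that when $Q$ changes by rank-one updates, a product $\nabla f(Q)v$ costs only $O(np)$. They built three Frank-Wolfe methods on this operation. Two of them, the away-step variant AFW and its geodesic version GAFW, converge linearly with a logarithmic number of products per iteration.

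Since one FPI iteration amounts to $p$ products, this raises the question of how many products are needed in total. A method that moves after every few products has many more opportunities to adapt than FPI, and might be expected to need fewer. We give two settings in which it does not, up to a constant factor.

\begin{itemize}
\item \emph{I.i.d.\ samples.} Let $1\le T\le cp$, and take $n\ge T^4p^7$ uniform points on the sphere. After $Tp/5$ exact function values and gradient-vector products, any algorithm has error at least $n^{-34T}$ with high probability (Theorem \ref{thm:iid}). For polynomial $n$, FPI matches this up to a constant factor in the number of queries.

\item \emph{Weighted samples.} Take $n=p^{2+o(1)}$ uniform points, $n\gg p^2\log^2p$, with hidden weights close to $1$, and allow exact averages of arbitrary functions. One FPI iteration uses $d=p(p+1)/2-1$ averages. For fixed $a\ge0$, the best error achievable with $ad$ averages is $p^{-2\lfloor a\rfloor+o(1)}$ (Theorems \ref{thm:upper} and \ref{thm:sharp}). Thus the budget for $99\%$ of a further FPI iteration does not improve the exponent, however it is spent.
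\end{itemize}

Table \ref{table:res} compares the bounds in the first setting.

\begin{table}[h]
\centering
\caption{Gradient-vector products needed for error $\epsilon$ on $n$ i.i.d.\ uniform points, where $p^{11}\le n\le p^{O(1)}$ and $e^{-p}\le\epsilon\le n^{-35}$. The upper bounds are for $Q_0=I$.}\label{table:res}
\medskip
\begin{tabular}{|l|c|l|}\hline
method & number of products & source\\\hline
AFW, GAFW & $O(p\log p\,\log(1/\epsilon))$ & \cite{dg} and Theorem \ref{thm:upper}\\\hline
FPI & $O(p\log(1/\epsilon)/\log p)$ & Theorem \ref{thm:upper}\\\hline
any randomized algorithm & $\Omega(p\log(1/\epsilon)/\log p)$ & Theorem \ref{thm:iid}\\\hline
\end{tabular}
\end{table}

We know of no earlier lower bound for computing the TME that applies to all algorithms using these queries. Holmes \cite{holmes} determines the rate of FPI itself on data at the threshold of existence. Matrix-vector lower bounds for linear systems \cite{bhsw,dem} stop at $p$ queries, which reveal the whole matrix. Our bounds continue beyond $p$, since $\nabla f(Q)$ changes with $Q$. Kacham and Woodruff \cite{kw} bound the number of rounds of general linear measurements needed for low-rank recovery.

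The closest result in form is that of Dorn et al.\ \cite[Theorem 2.5]{dorn}. For $L$-smooth, $\mu$-strongly convex functions on $\reals^d$ with $\mu\ge L/2$, they show that small relative accuracy $\epsilon$ takes $\Theta\big(d+d\log(1/\epsilon)/\log\frac{L+\mu}{L-\mu}\big)$ exact function values in the worst case. Their hard functions consist of nested perturbations that vanish outside small balls. Such a construction is unavailable for \eqref{eq:f}, which is real-analytic. Moreover, in our first setting the instance is an ordinary random sample, and the answers depend nonlinearly on it.

We use the following notation. The space $\Sz$ of traceless symmetric $p\times p$ matrices has dimension $d$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive absolute constants, which may change between occurrences unless they carry a subscript. Throughout, $p$ is sufficiently large, and \emph{with high probability} (w.h.p.) means with probability $1-o(1)$ as $p\to\infty$, uniformly over algorithms.

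\section{Query Models for Approximating Tyler's M-estimator}\label{sec:model}

An algorithm makes a bounded number of adaptive queries, receives exact real answers, and outputs a matrix $\widehat Q\succ0$. Its decisions are Borel functions of the earlier answers and a random seed. All other computation is free.

\begin{definition}[Model I]
The points are i.i.d.\ uniform on the unit sphere and are hidden. A \emph{gradient query} specifies any $Q\succ0$ and $v\in\reals^p$, and returns $f(Q)$ and $\nabla f(Q)v$.
\end{definition}

All three methods of \cite{dg}, with their eigenvector computations, are algorithms of this kind. So are variants with line search, momentum or block updates. With $A=Q^{-1}$ we have $\nabla f(Q)v=Av-pA\avg(x\,x^\top Av/x^\top Ax)$. Hence a gradient query is answered by $p+1$ averages of functions of the form
\begin{align}\label{eq:type}
\frac{x^\top Bx}{x^\top Ax}\qquad\text{or}\qquad\log(x^\top Ax),\qquad\text{with $A\succ0$ and $B$ symmetric.}
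\end{align}

\begin{definition}[Model W]
The points are i.i.d.\ uniform on the unit sphere and are known to the algorithm. They carry hidden weights $w_i=1+(g_i-\bar g)/\log n$, where $g\sim N(0,I_n)$ and $\bar g=\frac1n\sum_ig_i$. In \eqref{eq:tme}, \eqref{eq:f} and FPI we now take $\avg\phi=\frac1n\sum_iw_i\phi(x_i)$. An \emph{average query} specifies any function $\phi$ and returns $\avg\phi$.
\end{definition}

These are statistical queries \cite{kearns} with zero tolerance. An FPI iteration takes $d$ of them, because $\Tr(Q_t^{-1}Q_{t+1})=p$ is known in advance. The weights are positive w.h.p., and we count the opposite event as a success for the algorithm.

\begin{remark}
Arbitrary averages cannot be allowed in Model I. Partition the sphere into small cells, and let $\phi=(n+1)^j$ on cell $j$. With unit weights, $\avg\phi$ reveals the number of points in every cell.
\end{remark}

We work in the coordinates $E(Q)=pQ^{-1}/\Tr(Q^{-1})-I\in\Sz$. Let
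\[
\mK=\{E\in\Sz:\|E\|\le1/10\},\qquad F(E)=f((I+E)^{-1}),\qquad\psi_{E,B}(x)=\frac{p\,x^\top Bx}{x^\top(I+E)x}.
\]
For $E\in\mK$ and $B\in\Sz$,
\begin{align}\label{eq:grad}
\langle\nabla F(E),B\rangle=\avg\psi_{E,B}-\Tr((I+E)^{-1}B).
\end{align}
Call the data \emph{regular} if all weights lie in $[1/2,3/2]$, $\|\avg(pxx^\top-I)\|\le1/100$, and $\avg\big((p\,x^\top Bx)^2\big)\le6\|B\|^2$ for all $B\in\Sz$. The next two statements are routine and are proved in the appendix.

\begin{lemma}\label{lem:local}
In both models the data are regular w.h.p.\ if $n\ge p^2\log^2p$. For regular data, $E^*:=E(Q^*)$ lies in $\mK$. If $E=E(Q)\in\mK$, then
\[
\tfrac14\|E-E^*\|^2\le h(Q)\le\|E-E^*\|^2,\qquad\|\nabla F(E)\|\le2\|E-E^*\|.
\]
If $E(Q)\notin\mK$, then $h(Q)\ge4\cdot10^{-4}$.
\end{lemma}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $n\ge p^2\log^2p$ and $Q_0=I$. In both models, w.h.p.\ FPI satisfies $h(Q_t)\le(C/p)^{2t}$ for all $t\ge0$. In Model I, for $e^{-p}\le\epsilon\le1/2$, AFW and GAFW w.h.p.\ reach error $\epsilon$ with $O(p\log p\,\log(1/\epsilon))$ gradient queries.
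\end{theorem}

\section{Lower Bounds on the Number of Queries}\label{sec:lower}

\begin{theorem}[I.i.d.\ samples]\label{thm:iid}
Let $T$ be an integer with $1\le T\le p/48000$, and let $n\ge T^4p^7$. In Model I, any algorithm with at most $Tp/5$ gradient queries has $h(\widehat Q)\ge n^{-34T}$ w.h.p.

In particular, if $n\ge p^{11}$ and $e^{-p}\le\epsilon\le n^{-35}$, then reaching error $\epsilon$ with constant probability takes more than $p\log(1/\epsilon)/(350\log n)$ gradient queries.
\end{theorem}

\begin{remark}
The bound extends to every elliptical distribution at the cost of one query. A normalized sample with shape $\Sigma$ has the form $\Sigma^{1/2}x_i/\|\Sigma^{1/2}x_i\|$, and its objective is $f(\Sigma^{-1/2}Q\Sigma^{-1/2})-f(\Sigma^{-1})$.
\end{remark}

\begin{theorem}[Sharp constant for weighted samples]\label{thm:sharp}
Fix $\delta\in(0,1)$. Let $n=p^{2+o(1)}$, and let $t=t(p)\ge0$ be an integer with $(t+1)p^2\log^2p\le n$. In Model W, any algorithm with at most $(1-\delta)(t+1)d$ average queries has $h(\widehat Q)\ge p^{-2t-\delta(t+1)}$ w.h.p.
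\end{theorem}

\begin{remark}
FPI reaches error $(C/p)^{2t}$ with $td$ averages. Taking $t=\lfloor a\rfloor$ and $\delta$ small gives the optimal error $p^{-2\lfloor a\rfloor+o(1)}$ stated in the introduction. When $t\to\infty$ within the permitted range, the number of averages used by FPI is optimal up to a factor $1+o(1)$. Since $d/(p+1)\sim p/2$, a method using gradient queries then saves at most a factor $2+o(1)$, even if FPI is charged $p$ such queries per iteration.
\end{remark}

The two theorems have a common proof. By \eqref{eq:grad}, an algorithm knows the gradient at $E$ accurately only if the functions $\psi_{E,B}$ are close to the span of its queries. We show that after $O(Td)$ averages, the points $E$ with this property form a thin set, of local dimension $O(T)$. On the other hand, a block of slightly fewer than $d$ new averages leaves $E^*$ uncertain in $\Omega(d)$ directions. So $E^*$ misses the thin set, and the argument repeats at a smaller scale.

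\subsection{A common description of the two models}

Let $(u_i,y_i)$, $i\le n$, be independent uniformly random orthonormal pairs, and let $u_i(\alpha)=u_i\cos\alpha+y_i\sin\alpha$. For a function $\phi$ write $\phi_i(\alpha)=\phi(u_i(\alpha))$. We reveal the pairs to the algorithm, and hide only an independent $g\sim N(0,I_n)$. Define the data, a number $\tau$, and a linear map $\mR$ from functions to $\reals^n$ by
\begin{align*}
\text{Model I:}&\quad x_i=u_i(\tau g_i),&&\tau=n^{-11},&&(\mR\phi)_i=\phi_i'(0);\\
\text{Model W:}&\quad x_i=u_i,\ \ w_i=1+\tau(g_i-\bar g),&&\tau=1/\log n,&&(\mR\phi)_i=\phi_i(0).
\end{align*}
By rotation invariance, the points in Model I are i.i.d.\ uniform.

Fix $\gamma\in(0,1/4]$, and let $T$ be an integer with $1\le T\le\gamma^2p/3000$. From now on assume $n\ge T^4p^7$ in Model I and $n\ge Tp^2\log^2p$ in Model W. Set
\[
\sigma=\tau/\sqrt n,\qquad s=\lceil\gamma d\rceil,\qquad m=\lceil6T/\gamma\rceil.
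\]
Since $d\ge p^2/2$, these choices give
\begin{align}\label{eq:param}
200mp\le s,\qquad ms\ge6Td,\qquad4mT\le\gamma s,\qquad p/\sqrt s\le m\le p.
\end{align}

\begin{proposition}\label{prop:main}
Let $\lambda=\big(\sigma(C_2m)^{-2/\gamma}\big)^{1/(1-\gamma)}$, where $C_2$ is a large absolute constant. In either model, an algorithm that uses at most $T(d-2s)$ averages has $h(\widehat Q)\ge c\,s\sigma^2\lambda^{2T-2}$ w.h.p. Here a gradient query counts as $p+1$ averages.
\end{proposition}

A space $\mL$ of functions is \emph{admissible} if it contains the constants and has dimension at most $Td$. In Model I we also require that it is spanned by functions \eqref{eq:type} involving at most $Tp$ distinct matrices $A$. A set $\mI\subseteq[n]$ is \emph{large} if it omits at most $n/(100m)$ indices. We write $\|v\|_\mI^2=\frac1n\sum_{i\in\mI}v_i^2$.

\begin{definition}
The set $\mB_j(\mL,\theta)$ consists of all $E\in\mK$ such that, for some large $\mI$, the quadratic form
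\begin{align}\label{eq:form}
B\mapsto\min_{\phi\in\mL}\|\mR(\psi_{E,B}-\phi)\|_\mI^2
\end{align}
on $\Sz$ has at least $j$ eigenvalues that are at most $\theta^2$.
\end{definition}

This set is compact. The minimizer in \eqref{eq:form} can be chosen linear in $B$, and we denote it by $\pi B$. If $\mL\subseteq\mL'$ and $\dim\mL'\le\dim\mL+b$, then the condition $\pi B\in\mL$ on the minimizer for $\mL'$ has codimension at most $b$. Hence
\begin{align}\label{eq:interlace}
\mB_{j+b}(\mL',\theta)\subseteq\mB_j(\mL,\theta).
\end{align}

The following three lemmas are proved in the appendix. For functions on the sphere, $\Ex$ and $\Var$ refer to the uniform measure. Let $\nu_i(B)=p\big((u_i^\top Bu_i)^2+(u_i^\top By_i)^2\big)^{1/2}$. For $E\in\mK$ and $\phi=\psi_{E,B}$, direct computation gives $|\phi_i(0)|,|\phi_i'(0)|\le3\nu_i(B)$.

\begin{lemma}\label{lem:sample}
There is $c_0\in(0,1)$ such that w.h.p.\ the pairs satisfy the following.
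\begin{enumerate}
\item[(a)] $\frac1n\sum_i\nu_i(B)^2\le8\|B\|^2$ for all $B\in\Sz$.
\item[(b)] For every $\eta=\sum_{j\le m}\psi_{E,H_j}\psi_{E,B_j}$, with $E\in\mK$ and $H_j,B_j$ symmetric, at least $n/3$ indices satisfy $|(\mR\eta)_i|\ge c_0\sqrt{\Var\eta}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prod}
Let $H_1,\dots,H_m\in\Sz$ be orthonormal. On a subspace of $(\Sz)^m$ of codimension at most $100m^2p$,
\[
\Ex\Big(p^2\sum_j(x^\top H_jx)(x^\top B_jx)\Big)^2\ge\sum_j\|B_j\|^2.
\]
\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
W.h.p.\ the pairs satisfy the following. For every admissible $\mL$, every event $\Lambda$ determined by $(\avg\phi)_{\phi\in\mL}$, all $\theta,r>0$, and every $E\in\mK\setminus\mB_{d-s}(\mL,\theta)$,
\[
\Pr\nolimits_g\big[\Lambda,\ \|g\|\le n,\ \|\nabla F(E)\|\le r\big]\le8\Big(\frac{2r}{\sigma\theta\sqrt s}\Big)^s\Pr\nolimits_g[\Lambda].
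\]
\end{lemma}

\subsection{The queries resolve only a thin set}

Fix pairs that satisfy Lemmas \ref{lem:sample} and \ref{lem:anti}. The next lemma is the main step.

\begin{lemma}\label{lem:cover}
For admissible $\mL$ and $0<\theta\le1$, the set $\mB=\mB_s(\mL,\theta)$ can be covered by at most $(Cm)^d\theta^{-4m}$ balls of radius $C_1mp\theta$.
\end{lemma}

\begin{proof}
We claim the following, for $c_1$ small and $C_1$ large. If $E\in\mK$ and $C_1mp\theta\le r\le c_1/m$, then
\[
\mathcal H=\{(E'-E)/r:\ E'\in\mB,\ \|E'-E\|\le r\}
\]
lies within distance $1/8$ of a subspace of dimension $m-1$.

Suppose not, and choose $H_1,\dots,H_m\in\mathcal H$ spanning a parallelepiped of maximal volume. Each $H_j$ is at distance at least $1/8$ from the span of the others, since otherwise replacing it would increase the volume. Thus
\begin{align}\label{eq:indep}
\Big\|\sum_ja_jH_j\Big\|\ge\frac{\|a\|}{8\sqrt m}\qquad\text{for all }a\in\reals^m.
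\end{align}
Each $E_j=E+rH_j$ lies in $\mB$. So there are a large set $\mI_j$, a subspace $V_j\subseteq\Sz$ of dimension $s$, and a linear map $\pi_j:V_j\to\mL$ with $\|\mR(\psi_{E_j,B}-\pi_jB)\|_{\mI_j}\le\theta\|B\|$ on $V_j$.

For $(B_j)\in V_1\times\dots\times V_m$ let $\eta=\sum_j\psi_{E,H_j}\psi_{E,B_j}$. Write $H_j=\sum_lr_{lj}H_l'$ with $H_1',\dots,H_m'$ orthonormal, and put $B_l'=\sum_jr_{lj}B_j$. Then $\eta=\sum_l\psi_{E,H_l'}\psi_{E,B_l'}$. We require that $(B_l')$ lie in the subspace of Lemma \ref{lem:prod} for $(H_l')$, and that
\begin{align}\label{eq:cancel}
\sum_jB_j=0,\qquad\sum_j\pi_jB_j=0,\qquad\Ex\eta=0.
\end{align}
These are at most $100m^2p+d+Td+1$ linear conditions, which is less than $ms$ by \eqref{eq:param}. Take a solution with $\sum_j\|B_j\|^2=1$. Lemma \ref{lem:prod} and \eqref{eq:indep} give $\Var\eta\ge1.1^{-4}/(64m)\ge1/(100m)$. By Lemma \ref{lem:sample}(b),
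\begin{align}\label{eq:big}
|(\mR\eta)_i|\ge\frac{c_0}{10\sqrt m}\qquad\text{for at least $n/3$ indices.}
\end{align}

We now bound $\mR\eta$ from above. From $\psi_{E_j,B}=\psi_{E,B}/(1+\frac rp\psi_{E,H_j})$ we get the identity
\[
\psi_{E_j,B_j}=\psi_{E,B_j}-\frac rp\,\psi_{E,H_j}\psi_{E,B_j}+\frac{r^2}{p^2}\,\psi_{E,H_j}^2\psi_{E_j,B_j}.
\]
Summing over $j$ and using \eqref{eq:cancel},
\[
\eta=\frac rp\sum_j\psi_{E,H_j}^2\psi_{E_j,B_j}-\frac pr\,\xi,\qquad\text{where }\xi=\sum_j(\psi_{E_j,B_j}-\pi_jB_j).
\]
The set $\mI=\bigcap_j\mI_j$ omits at most $n/100$ indices, and $\|\mR\xi\|_\mI\le\theta\sqrt m$. By Markov's inequality and Lemma \ref{lem:sample}(a), all but $4n/100$ indices satisfy
\[
|(\mR\xi)_i|\le10\theta\sqrt m,\qquad\sum_j\nu_i(B_j)^2\le800,\qquad\sum_j\nu_i(H_j)^2\le800m.
\]
Also $|\mR(\psi_{E,H_j}^2\psi_{E_j,B_j})_i|\le C\nu_i(H_j)^2\nu_i(B_j)$, by the product rule in Model I and directly in Model W. At all these indices, therefore,
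\[
|(\mR\eta)_i|\le\frac{Cmr}p+\frac{10p\theta\sqrt m}r\le\frac{Cc_1+10/C_1}{\sqrt m}.
\]
This contradicts \eqref{eq:big} and proves the claim.

By the claim, a $1/2$-separated subset of $\mathcal H$ projects to a $1/4$-separated subset of the unit ball of $\reals^{m-1}$, so it has at most $9^m$ points. Hence the part of $\mB$ within distance $r$ of $E$ is covered by $9^m$ balls of radius $r/2$ centered in $\mK$. Cover $\mK$ by $(Cm)^d$ balls of radius $c_1/m$ centered in $\mK$, and refine in this way until the radius is below $C_1mp\theta$. This takes at most $\log_2(1/\theta)$ refinements, and $9^{m\log_2(1/\theta)}\le\theta^{-4m}$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Fix the seed as well as the pairs. Let $\mG$ be the event that the data are regular and $\|g\|\le n$. Over the pairs and $g$ together, $\mG$ holds w.h.p. Put
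\[
\theta_t=\frac{c_0}2\lambda^t,\qquad r_*=\frac{\sigma\theta_{T-1}\sqrt s}{16}.
\]
It suffices to prove
\begin{align}\label{eq:goal}
\Pr\nolimits_g\big[\mG,\ h(\widehat Q)<r_*^2/4\big]\le8T2^{-s}.
\end{align}

\emph{Reduction to countably many transcripts.} The queries and the output range over spaces homeomorphic to Euclidean spaces; in Model W a query is the vector $(\phi(u_i))_i$. By the theorems of Lusin and Tietze, we can replace the finitely many decision maps with continuous ones, changing the run only with arbitrarily small probability. For fixed data, the answers are continuous in the query. So if every average is rounded to a multiple of $2^{-b}$, the output converges to the unrounded output as $b\to\infty$. The inequality defining the event in \eqref{eq:goal} is strict. By Fatou's lemma it is thus enough to prove \eqref{eq:goal} for algorithms that see only rounded averages.

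\emph{One block.} Split the averages into $T$ consecutive blocks of size $d-2s$, padding with constants. Let $\mL_t$ be the span of the constants and the functions in the first $t$ blocks. It is admissible. Write $\mB^t=\mB_s(\mL_t,\theta_t)$.

Let $t\ge1$, and let $\Lambda$ be the event that the first $t$ blocks produce a given transcript of positive probability. This transcript fixes $\mL_{t-1}$ and $\mL_t$, and $\Lambda$ is determined by the averages of the functions in $\mL_t$. For any set $\mathcal X\subseteq\mK$ of diameter at most $r$,
\begin{align}\label{eq:block}
\Pr\big[\mG,\ E^*\in\mathcal X\setminus\mB^{t-1}\ \big|\ \Lambda\big]\le8\Big(\frac{4r}{\sigma\theta_{t-1}\sqrt s}\Big)^s.
\end{align}
Indeed, if $\mathcal X\setminus\mB^{t-1}$ is nonempty, pick a point $E$ in it. Then $E\notin\mB_{d-s}(\mL_t,\theta_{t-1})$ by \eqref{eq:interlace}. On the event in \eqref{eq:block}, Lemma \ref{lem:local} gives $\|\nabla F(E)\|\le2r$, so Lemma \ref{lem:anti} applies.

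\emph{Induction.} The set $\mB^0$ is empty. To see this, note that for any $E$ and $\mI$, every $s$-dimensional subspace contains a unit $B$ with $\pi B=0$ and $\Ex\psi_{E,B}=0$. Then $\Var\psi_{E,B}\ge1.1^{-2}\cdot\frac{2p}{p+2}\ge1$. Lemma \ref{lem:sample}(b), with the single term $H_1=(I+E)/p$, $B_1=B$, gives $\|\mR\psi_{E,B}\|_\mI>c_0/2=\theta_0$ for large $\mI$.

For $t\ge1$, cover $\mB^t$ by Lemma \ref{lem:cover} and apply \eqref{eq:block} to each ball. Using \eqref{eq:param} and $d\le s/\gamma$,
\[
\Pr[\mG,\ E^*\in\mB^t\setminus\mB^{t-1}]\le8(Cm)^d\theta_t^{-4m}\Big(\frac{8C_1mp\lambda}{\sigma\sqrt s}\Big)^s\le8\Big(\frac{(Cm)^{1/\gamma+2}\lambda^{1-\gamma}}{\sigma}\Big)^s\le8\cdot2^{-s},
\]
where the last step is the choice of $\lambda$. Thus $\Pr[\mG,\ E^*\in\mB^{T-1}]\le8(T-1)2^{-s}$.

\emph{The output.} The full transcript fixes $\widehat Q$. Since $r_*=o(1)$, Lemma \ref{lem:local} shows that on the event in \eqref{eq:goal}, $E^*$ lies within $r_*$ of $E(\widehat Q)$. By \eqref{eq:block} with $t=T$ and $r=2r_*$, this happens together with $\mG$ and $E^*\notin\mB^{T-1}$ with probability at most $8\cdot2^{-s}$. This proves \eqref{eq:goal}.
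\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Take $\gamma=1/4$. The algorithm uses at most $Tp(p+1)/5\le T(d-2s)$ averages. We have $\sigma=n^{-23/2}$ and $(C_2m)^8\le CT^8\le n$, so $\lambda\ge n^{-17}$. Proposition \ref{prop:main} gives $h(\widehat Q)\ge n^{-34T}$ w.h.p. For the second statement take $T=\lfloor\log(1/\epsilon)/(35\log n)\rfloor$, which is at least $\log(1/\epsilon)/(70\log n)$ and is $o(p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $\gamma=\delta/5$ and $T=t+1=p^{o(1)}$. Then $(1-\delta)d\le d-2s$, $\sigma=p^{-1-o(1)}$ and $\lambda=p^{-1/(1-\gamma)-o(1)}$. Proposition \ref{prop:main} gives $h(\widehat Q)\ge p^{-2t/(1-\gamma)-o(t+1)}$ w.h.p., and $2/(1-\gamma)\le2+\delta/2$.
\end{proof}

\section{Conclusions}

In the range of Table \ref{table:res}, the number of gradient-vector products needed to approximate the TME is $\Theta(p\log(1/\epsilon)/\log p)$. The bound for the away-step methods of \cite{dg} can therefore be improved there by at most a factor $O(\log^2p)$. At $\Theta(np)$ time per product, no method of this kind runs in nearly linear total time in this range.

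These are query bounds. They do not cover algorithms that subsample or sketch the individual points. They are also asymptotic in $p$ and concern uncontaminated data, so they are compatible with the advantage of GAFW observed experimentally in \cite{dg}. Theorem \ref{thm:iid} needs a large sample and high accuracy, and we have not optimized its exponents. Whether Theorem \ref{thm:sharp} has an analogue for gradient queries on $p^{2+o(1)}$ unweighted points remains open.

\appendix

\section{Proofs Missing from Section \ref{sec:model}}

\subsection{Proof of Lemma \ref{lem:local}}

We use the matrix Chernoff bound \cite{tropp} in the following form. If $z_1,\dots,z_n\in\reals^d$ are i.i.d., $\|z_i\|\le p$ and $\Ex z_iz_i^\top\preceq2I$, then
\begin{align}\label{eq:chernoff}
\Pr\Big[\tfrac1n\textstyle\sum_iz_iz_i^\top\not\preceq4I\Big]\le d\,(e/4)^{2n/p^2}.
\end{align}
Let $z=pxx^\top-I\in\Sz$. For uniform $x$ we have $\|z\|\le p$, $\Ex z=0$, and $\Ex\langle z,B\rangle^2=\frac{2p}{p+2}\|B\|^2$ on $\Sz$. The weights lie in $[1/2,3/2]$ except with probability at most $2ne^{-(\log n)^2/8}$, and $\Ex\|\avg z\|^2\le2p^2/n$. Together with \eqref{eq:chernoff}, this gives regularity w.h.p.

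Now assume regularity. For $E\in\mK$ put $A=I+E$ and $a=x^\top Ax=1+\langle z,E\rangle/p\in[0.9,1.1]$. FPI maps $A^{-1}$ to
\[
M(E)=\avg(pxx^\top/a)=\avg(1/a)\,(I+Y(E)),\qquad Y(E)=\frac{\avg(z/a)}{\avg(1/a)}.
\]
Changing $E$ to $E'\in\mK$ changes $1/a$ by at most $C\|E-E'\|/p$ in the $L^2$ norm of the data. By Cauchy-Schwarz and regularity, $\avg(1/a)$, $\avg(z/a)$ and $Y$ are $C/p$-Lipschitz on $\mK$. Since $\|Y(0)\|\le1/100$, we get $\|Y\|\le1/50$ on $\mK$.

The map $Y\mapsto E(I+Y)$ vanishes at $0$. With $N=(I+Y)^{-1}$, its derivative in direction $Y'$ is
\[
-\frac{p\,NY'N}{\Tr N}+\frac{p\Tr(NY'N)}{(\Tr N)^2}N,
\]
which has norm at most $3\|Y'\|$ when $\|Y\|\le1/50$. So in our coordinates FPI is a $C/p$-contraction from $\mK$ into the ball of radius $0.06$. At its fixed point $E^*$, the matrix $M(E^*)$ is a multiple of $A^{-1}$. Since $\Tr(AM)=p$, the two are equal, which is \eqref{eq:tme}. In particular $\nabla F(E^*)=0$.

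For $E\in\mK$ and unit $B\in\Sz$,
\[
\nabla^2F(E)[B,B]=\Tr(A^{-1}BA^{-1}B)-\tfrac1p\avg\psi_{E,B}^2\in[1/2,\,2].
\]
This gives the stated inequalities on $\mK$, and $F-F(E^*)\ge0.04^2/4=4\cdot10^{-4}$ on the boundary of $\mK$. Finally, $f$ is convex along each curve $t\mapsto Q^{*1/2}e^{tW}Q^{*1/2}$ with $W$ symmetric \cite{wz}, and hence nondecreasing for $t\ge0$. Every $Q\succ0$ lies on such a curve. If $E(Q)\notin\mK$, the curve crosses the boundary of $\mK$ before reaching $Q$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

The contraction above gives $h(Q_t)\le\|E(Q_t)-E^*\|^2\le(C/p)^{2t}$.

For AFW and GAFW, take the approximation parameter of \cite{dg} to be $\beta=1/2$. Let $G=Q^{1/2}\nabla f(Q)Q^{1/2}$. Suppose that on the level set of $Q_0$ we have $\|G\|_2^2\ge\rho\,h(Q)$, and that $Q$ has condition number at most $\kappa_0$ there. By \cite[Theorem 4]{dg}, both methods then satisfy
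\[
h(Q_t)\le h(Q_0)\exp\big(-\rho\,(t-\lceil4h(Q_0)\rceil)/(16\kappa_0^2)\big).
\]
Strong convexity gives $h(Q)\le\|\nabla F(E)\|^2$ on $\mK$. Thus $h(I)\le10^{-4}$, the level set lies in $\mK$, and $\kappa_0\le11/9$. Also $\nabla F(E)$ is the traceless part of $-A^{-1/2}GA^{-1/2}$, so $h(Q)\le2p\|G\|_2^2$. Hence $O(p\log(1/\epsilon))$ iterations suffice. By the proof of \cite[Theorem 2]{dg}, each can be carried out with $O(\log p)$ products and failure probability $p^{-3}$. \qed

\section{Proofs Missing from Section \ref{sec:lower}}

We use two standard facts.

\paragraph{Small values of polynomials.} If $W\ge0$ is a homogeneous polynomial of degree at most $D$, and $u$ is uniform on a sphere of any dimension, then
\begin{align}\label{eq:cw}
\Pr\big[W(u)\ge(c/D)^D\,\Ex W\big]\ge0.9.
\end{align}
Indeed, for a standard Gaussian vector $\xi$, Carbery and Wright \cite{cw} prove $\Pr[W(\xi)<\alpha\,\Ex W(\xi)]\le CD\alpha^{1/D}$. Write $W(\xi)=\|\xi\|^{\deg W}W(u)$, where the two factors are independent, and apply Markov's inequality to the first.

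\paragraph{Uniform counting.} Consider a family of events for a pair $(u,y)$, indexed by $N$ real parameters. Suppose that for each pair, membership is decided by one polynomial inequality of degree at most $D$ in the parameters. The family has VC dimension $O(N\log2D)$ \cite{gj}. By the relative deviation bounds \cite[Theorem 5.1]{bbl}, the following holds with probability at least $1-1/n$, simultaneously for the whole family. An event of probability $\omega$ contains between $n\omega/2-q$ and $2n\omega+q$ of the $n$ pairs, where $q=CN\log(2D)\log n$.

\subsection{Proof of Lemma \ref{lem:sample}}

Part (a) follows from two applications of \eqref{eq:chernoff}, since $\Ex(p\,u^\top By)^2\le\frac p{p-1}\|B\|^2$.

For (b) we may rescale so that $\Var\eta=1$. Write $\eta=P/a^2$, where $P$ is a homogeneous quartic and $a=x^\top(I+E)x$ lies in $[0.9,1.1]$ on the sphere. In Model W, \eqref{eq:cw} for $P^2$ gives $\eta(u)^2\ge c\,\Ex\eta^2\ge c$ with probability at least $0.9$.

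In Model I, the field $a^3\nabla\eta$ is a homogeneous polynomial of degree $5$, tangent to the sphere. By \eqref{eq:cw} and the Poincar\'e inequality on the sphere, with probability at least $0.9$,
\[
\|\nabla\eta(u)\|^2\ge c\,\Ex\|\nabla\eta\|^2\ge c(p-1).
\]
Given $u$, the vector $y$ is uniform on the unit sphere of $u^\perp$. So \eqref{eq:cw} gives $\langle y,\nabla\eta(u)\rangle^2\ge c\|\nabla\eta(u)\|^2/(p-1)$ with probability at least $0.9$.

In both models, then, $|(\mR\eta)_i|\ge c_0$ with probability at least $0.8$. After squaring and clearing denominators, this is an inequality of bounded degree in the $O(mp^2)$ parameters $E,H_j,B_j$. By uniform counting, it holds for at least $0.4n-Cmp^2\log n\ge n/3$ indices. \qed

\subsection{Proof of Lemma \ref{lem:prod}}

Let $P(x)=\sum_j(x^\top H_jx)(x^\top B_jx)$, and let $\xi$ be standard Gaussian. The degree-four part of the Hermite expansion of $P$ gives
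\begin{align*}
\Ex P(\xi)^2&\ge4!\,\Big\|\mathrm{Sym}\sum_jH_j\otimes B_j\Big\|^2\\
&=4\sum_j\|B_j\|^2+\sum_{j,l}\Big(4\langle H_j,B_l\rangle\langle B_j,H_l\rangle+16\Tr(H_jH_lB_jB_l)\Big).
\end{align*}
The equality follows by sorting the $24$ permutations: $4$ preserve the two pairs of indices, $4$ exchange them, and $16$ mix them. As a bilinear form in $(B_j,B_l)$, each term of the last sum has Hilbert-Schmidt norm at most $4+16\sqrt p\,\|H_jH_l\|\le20\sqrt p$. The whole sum therefore has Hilbert-Schmidt norm at most $20m\sqrt p$, and at most $100m^2p$ eigenvalues below $-2$. On the orthogonal complement of their eigenvectors, $\Ex P(\xi)^2\ge2\sum_j\|B_j\|^2$. To pass to the sphere, divide by $\Ex\|\xi\|^8\le2p^4$. \qed

\subsection{Proof of Lemma \ref{lem:anti}}

In Model I the averages are nonlinear in $g$. Nearly singular queries, or differences of nearly equal ones, can magnify the nonlinearity. We first show that this effect is confined to a few data points. The use of a determinant to bound the number of deletions follows Dunagan and Vempala \cite{dv}.

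\begin{lemma}\label{lem:flat}
In Model I, w.h.p.\ the pairs satisfy the following. Let $\mM$ be any space of dimension at most $2Td$, spanned by functions \eqref{eq:type} that involve at most $J=2Tp$ matrices $A$. Then there is a large set $\mI$ such that, for all $\phi\in\mM$ and all $\alpha_i\in[-n^{-9},n^{-9}]$,
\[
\big\|(\phi_i'(\alpha_i)-\phi_i'(0))_i\big\|_\mI\le n^{-3}\|\mR\phi\|_\mI.
\]
\end{lemma}

\begin{proof}
Repeating matrices if necessary, call them $A_1,\dots,A_J$, and rescale so that $\|A_j\|_2=1$. On the sphere, each $\phi\in\mM$ has the form
\[
\phi(x)=\sum_{j\le J}\Big(\frac{x^\top B_jx}{x^\top A_jx}+\beta_j\log(x^\top A_jx)\Big).
\]
Put $D=4J+2$, and define
\[
\Delta(x)=\prod_j(x^\top A_jx)^2,\qquad V_\phi(x)=\Delta(x)\,(\|x\|^2I-xx^\top)\nabla\phi(x).
\]
The field $V_\phi$ is a homogeneous polynomial of degree $D-1$ in $x$. It is also a polynomial of degree at most $D$ in the $O(Tp^3)$ parameters $A_j,B_j,\beta_j$. The quantity $\|\phi\|_*^2=\Ex\|V_\phi\|^2$ is a Euclidean norm on $\mM$ modulo constants. We have
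\[
\phi_i'(\alpha)=\frac{P_i(\alpha)}{\Delta(u_i(\alpha))},\qquad P_i(\alpha)=\langle u_i'(\alpha),V_\phi(u_i(\alpha))\rangle,
\]
and $P_i$ is a trigonometric polynomial of degree at most $D$. Let $\varrho=n^{-2}$, and let $b_i(\phi)^2$ be the mean of $|P_i|^2$ on the complex circle $|\alpha|=\varrho$. If $P_i(\alpha)=\sum_la_l\alpha^l$, then $b_i(\phi)^2=\sum_la_l^2\varrho^{2l}$.

\emph{Three uniform properties.} Let $q=CTp^3\log^2n$. W.h.p.\ the following hold for all values of the parameters.
\begin{enumerate}
\item[(i)] $b_i(\phi)^2\le2P_i(0)^2$ for all but $q$ indices.
\item[(ii)] $P_i(0)^2\ge n^{-2D}\|\phi\|_*^2$ for at least $n/3$ indices.
\item[(iii)] For each unit vector $v$, $|v^\top u_i|\ge n^{-2}$ for all but $q$ indices.
\end{enumerate}
Each condition is a polynomial inequality of degree at most $2D$ in the parameters. By uniform counting, it suffices to check that for fixed parameters, (i) and (iii) fail with probability at most $C/n$, and (ii) holds with probability at least $0.8$. For (iii), the failure probability is at most $\sqrt p\,n^{-2}$. For (ii), apply \eqref{eq:cw} to $\|V_\phi(u)\|^2$ and then to $\langle y,V_\phi(u)\rangle^2$.

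For (i), we may assume $P_i\not\equiv0$ and write $P_i(\alpha)=e^{-\mathrm iD\alpha}\widetilde P(e^{\mathrm i\alpha})$, where $\widetilde P$ is a polynomial of degree at most $2D$. If all its zeros are at distance at least $20D\varrho$ from $1$, then on $|\alpha|=\varrho$,
\[
|P_i(\alpha)|\le e^{D\varrho}\Big(1+\frac1{10D}\Big)^{2D}|P_i(0)|\le\sqrt2\,|P_i(0)|.
\]
Rotating $(u_i,y_i)$ in its own plane by a uniform angle preserves its law, and rotates the zeros by a uniform angle. So a zero comes that close to $1$ with probability at most $CD^2\varrho\le C/n$.

\emph{Deleting indices.} First delete every $i$ with $u_i^\top A_ju_i<n^{-4}$ for some $j$. By (iii) for the top eigenvectors of the $A_j$, this removes at most $Jq$ indices. The remaining ones satisfy $n^{-2D}\le\Delta(u_i)\le1$. For the current set $\mI$, define a quadratic form on $\mM$ modulo constants by
\[
S_\mI(\phi)=\sum_{i\in\mI}b_i(\phi)^2/\Delta(u_i)^2.
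\]
Homogeneous polynomials of degree $D-1$ form a rotation-invariant space of dimension at most $p^D$, so $\sup\|V_\phi\|^2\le p^D\|\phi\|_*^2$ on the sphere. Also $|P_i(\alpha)|\le e^{D|\mathrm{Im}\,\alpha|}\sup\|V_\phi\|$. Together with (ii), as long as fewer than $n/3$ indices have been deleted,
\begin{align}\label{eq:range}
n^{-2D}\|\phi\|_*^2\le S_\mI(\phi)\le n^{6D}\|\phi\|_*^2.
\end{align}

While some $\phi\in\mM$ has $S_\mI(\phi)>4\sum_{i\in\mI}\phi_i'(0)^2$, delete the at most $q$ indices at which (i) fails for this $\phi$. This at least halves $S_\mI(\phi)$ and increases the form in no direction. So it at least halves the determinant of the form. By \eqref{eq:range}, the process stops within $8D\dim\mM\cdot\log_2n$ steps, provided that this many steps and one more delete fewer than $n/3$ indices. The number they delete is at most
\[
Jq+q\,(8D\dim\mM\cdot\log_2n+1)\le CT^3p^6\log^3n\le\frac n{100m},
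\]
because $n\ge T^4p^7$. The final set $\mI$ is therefore large, and $S_\mI(\phi)\le4\sum_{i\in\mI}\phi_i'(0)^2$ on $\mM$.

\emph{Conclusion.} Let $i\in\mI$ and $|\alpha|\le n^{-9}$. The power series and Cauchy-Schwarz give $|P_i(\alpha)-P_i(0)|\le2n^{-7}b_i(\phi)$. Each $u_i(\alpha)^\top A_ju_i(\alpha)$ differs from its value at $0$ by a factor $1+O(n^{-5})$, so $\Delta(u_i(\alpha))/\Delta(u_i)=1+O(n^{-4})$. Hence
\[
|\phi_i'(\alpha)-\phi_i'(0)|\le Cn^{-4}\,b_i(\phi)/\Delta(u_i).
\]
Squaring, summing over $\mI$ and using the bound on $S_\mI$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
In Model W let $\mI=[n]$. In Model I take $\mI$ from Lemma \ref{lem:flat}, applied to $\mM=\mL+\{\psi_{E,B}:B\in\Sz\}$. Since $E\notin\mB_{d-s}(\mL,\theta)$, the form \eqref{eq:form} has orthonormal eigenvectors $B_1,\dots,B_s$ with eigenvalues $\mu_l^2$, where $\mu_l>\theta$. Put $\chi_l=(\psi_{E,B_l}-\pi B_l)/\mu_l$. With respect to $\|\cdot\|_\mI$, the vectors $\mR\chi_l$ are orthonormal and orthogonal to $\mR\mL$. By \eqref{eq:grad},
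\[
\langle\nabla F(E),B_l\rangle=\mu_l\avg\chi_l+\avg(\pi B_l)-\Tr((I+E)^{-1}B_l).
\]
So $\|\nabla F(E)\|\le r$ confines $(\sigma^{-1}\avg\chi_l)_{l\le s}$ to a ball of radius $r/(\sigma\theta)$, whose center is determined by the averages of $\mL$. Bounding the Gaussian density by $(2\pi)^{-s/2}$, any such ball has standard Gaussian measure at most $\omega:=(2r/(\sigma\theta\sqrt s))^s$.

In Model W, $\mR\mL$ contains the all-ones vector. Hence the $\sigma^{-1}\avg\chi_l$ are independent standard Gaussians, independent of the averages of $\mL$. The lemma follows.

In Model I, condition on $(g_i)_{i\notin\mI}$ and write $v=(g_i)_{i\in\mI}$. For $\phi\in\mM$ let
\[
\Theta_\phi(v)=\frac1{\sigma n}\sum_{i\in\mI}\big(\phi_i(\tau v_i)-\phi_i(0)\big),\qquad\text{so that}\quad\nabla\Theta_\phi(v)=n^{-1/2}\big(\phi_i'(\tau v_i)\big)_{i\in\mI}.
\]
This function differs from $\sigma^{-1}\avg\phi$ by a constant. Define $\Theta:\reals^\mI\to\reals^\mI$ in three blocks. The first consists of the $\Theta_\phi$ for functions $\phi\in\mL$ whose images $\mR\phi$ form an orthonormal basis of $\mR\mL$ on $\mI$. The second consists of the $\Theta_{\chi_l}$. The third is linear, and is chosen so that the Jacobian $\Theta'(0)$ is orthogonal.

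Let $\Omega$ be the ball $\|v\|\le4n$. Since $4n\tau\le n^{-9}$, Lemma \ref{lem:flat} gives $\|\Theta'(v)-\Theta'(0)\|_2\le n^{-3}$ on $\Omega$. Thus $\Theta$ is injective on $\Omega$, and its image contains the ball of radius $3n$ about $0$. Also $|\det\Theta'(v)|=1+O(n^{-2})$ and $\|\Theta(v)\|^2=\|v\|^2+O(1/n)$ on $\Omega$. Writing $\Gamma$ for standard Gaussian measure, we obtain
\begin{align}\label{eq:compare}
\tfrac12\Gamma(\Theta(U))\le\Gamma(U)\le2\,\Gamma(\Theta(U))\qquad\text{for Borel }U\subseteq\Omega.
\end{align}

By Lemma \ref{lem:flat} again, any $\phi\in\mL$ with $\|\mR\phi\|_\mI=0$ has a constant average on $\Omega$. So on $\Omega$, all averages of $\mL$ are affine functions of the first block. In particular, on $\Omega$ the event $\Lambda$ says that the first block lies in some Borel set. Let $\mathcal C$ be the part of that set within distance $2n$ of $0$.

The event in the lemma forces $\|v\|\le n$. It therefore places the first block in $\mathcal C$, and the second block in a ball of measure at most $\omega$ determined by the first. By \eqref{eq:compare}, its conditional probability is at most $2\omega\,\Gamma(\mathcal C)$.

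Conversely, consider the points whose first block lies in $\mathcal C$ and whose other coordinates have norm at most $n$. They lie in $\Theta(\Omega)$, they have measure at least $\Gamma(\mathcal C)/2$, and their preimages in $\Omega$ belong to $\Lambda$. So $\Lambda$ has conditional probability at least $\Gamma(\mathcal C)/4$. Combining the two bounds and integrating over $(g_i)_{i\notin\mI}$ completes the proof.
\end{proof}

\end{document}
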